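\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\title{Stable fluctuation of the LCS of two sequences of i.i.d.\ blocks with tail index between one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $L_n$ be the length of the Longest Common Subsequence (LCS) of two independent binary strings of length $n$ whose blocks (maximal runs) have i.i.d.\ lengths. Matzinger and Torres found the order of the variance of $L_n$ for three large, consecutive, equiprobable block lengths. We find the limit law of $L_n$ for every block length distribution whose tail is regularly varying with index $-\alpha$, $1<\alpha<2$. The Chv\'atal--Sankoff constant $\gamma$ then lies in $(2/3,1)$, and $L_n-\gamma n$, divided by a sequence of order $n^{1/\alpha+o(1)}$, converges to a totally skewed $\alpha$-stable law. On this scale $L_n$ is an explicit affine function of the number of blocks. Nothing is assumed about the mean LCS curve. We prove that it has a unique maximum, at equal lengths, and that it is differentiable there. The differentiability holds for every nonconstant block length with a finite moment of some order larger than one.
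\end{abstract}

\section{Model and main results}

For two finite words $V$ and $W$, let $|{\rm LCS}(V,W)|$ be the largest length of a word that can be obtained from both by deleting letters. A \emph{block} is a maximal run of equal letters.

Let $B$ be a positive integer random variable with mean $\mu$. Let $X^\infty=X_1X_2\ldots$ and $Y^\infty=Y_1Y_2\ldots$ be independent binary sequences, each with a fair first bit and with block lengths that are independent copies of $B$. Let $X$ and $Y$ be their first $n$ letters, let $T_X$ and $T_Y$ be the numbers of blocks of $X$ and $Y$, and put $L_n:=|{\rm LCS}(X,Y)|$.

\begin{example}
Let $n=12$ and $X_1=1$, and let the first block lengths be $2,1,7,1,3$. Then $X=110111111101$ and $T_X=5$.
\end{example}

We use two conditions on $B$. The second implies the first, with any $\beta\in(1,\alpha)$.
\begin{itemize}
\item[(M)] $B$ is not constant and $\E[B^\beta]<\infty$ for some $\beta\in(1,2)$.
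\item[(R)] The tail $\nu(x):=\PP(B>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.
\end{itemize}
The \emph{mean curve}
\[
\gamma(s):=\lim_{n\to\infty}\frac1n\,\E\,|{\rm LCS}(X_1\ldots X_{\lfloor(1-s)n\rfloor},\,Y_1\ldots Y_{\lfloor(1+s)n\rfloor})|,\qquad |s|\le1,
\]
is even and concave, and $\gamma:=\gamma(0)$ is the Chv\'atal--Sankoff constant of the model. Under (R), put $a_n:=\inf\{x\ge1:\nu(x)\le1/n\}$, so that $a_n=n^{1/\alpha+o(1)}$. Let $\mathcal S$ be the centered $\alpha$-stable variable with $\E[e^{-t\mathcal S}]=\exp\big(\Gamma(2-\alpha)t^\alpha/(\alpha-1)\big)$ for $t\ge0$. Our main result is the following.

\begin{theorem}\label{main}
Assume {\rm(R)}. Then $2/3<\gamma<1$,
\begin{equation}\label{affine}
L_n=\gamma n+\Big(\frac{3\gamma}{2}-1\Big)(\mu T_X+\mu T_Y-2n)+o_{\PP}(a_n),
\end{equation}
and
\begin{equation}\label{stable}
\frac{L_n-\gamma n}{a_n}\ \Longrightarrow\ -\Big(\frac{3\gamma}{2}-1\Big)\Big(\frac2\mu\Big)^{1/\alpha}\mathcal S .
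\end{equation}
Moreover, $\E[L_n]=\gamma n+o(a_n)$ and $\VAR[L_n]=\Theta(n^3\nu(n))$.
\end{theorem}

The variance, of order $n^{3-\alpha+o(1)}$, is the elementary part. It comes from rare blocks of length comparable to $n$ and does not describe the typical fluctuation. The limit law rests on two properties of the mean curve.

\begin{theorem}\label{curve}
{\rm(i)} Under {\rm(M)}, the mean curve is differentiable at $0$.

{\rm(ii)} Under {\rm(R)}, we have $\gamma(s)<\gamma(0)$ for every $s\ne0$.
\end{theorem}

The fluctuation problem goes back to Chv\'atal and Sankoff \cite{CS}. For i.i.d.\ letters, Steele \cite{St} proved $\VAR[L_n]=O(n)$ and Waterman \cite{Wa} conjectured that this is the true order. Lember and Matzinger \cite{LM} confirmed it for strongly biased bits. Houdr\'e and I\c{s}lak \cite{HI} gave a central limit theorem under a lower bound on the variance. The block model is due to Matzinger and Torres \cite{MT1,MT2}; see also \cite{LMT}. For $B$ uniform on $\{l-1,l,l+1\}$ with $l$ large, they obtained $\VAR[L_n]=\Theta(n)$ from the biased effect of a random modification of the blocks. We know of no earlier stable limit theorem for the LCS.

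Our random modification is the insertion of one long block, and we need the exact value of its effect. The closest earlier work is that of Amsalu, Houdr\'e and Matzinger \cite{AHM}. They plant one long block in a string of i.i.d.\ fair bits and bound the resulting loss from below, assuming a differentiability property of the mean curve. The constant $3\gamma/2-1$ already appears there. Differentiability is a real issue: when one word is periodic, the mean curve has corners, and they change the limit law \cite{BC}.

For planar first and last passage percolation with independent weights, corners were recently excluded in \cite{OA,JRS}. From these papers we take the use of the two extreme supporting functionals, of their one-sided contact with the shape, and of a local change of measure. Their proofs need disjoint parallel strips to be independent. In our model parallel strips share all their letters, so we replace fixed strips by random level lines, which resemble the competition interfaces of \cite{FP}.

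We use the following standard tools.

\begin{theorem}\label{tools}
{\rm(i)} Let $W$ be a function of independent variables, and let $W^{(i)}$ be its value after resampling the $i$-th one. Then, by \cite{St} and by \cite{BE} applied to the Doob martingale,
\[
\VAR[W]\le\tfrac12\sum_i\E(W-W^{(i)})^2,\qquad \E|W-\E W|^\beta\le2\sum_i\E|W-W^{(i)}|^\beta\quad(1\le\beta\le2).
\]
{\rm(ii)} (See \cite{BGT}.) Assume {\rm(R)} and let $1<\beta<\alpha$. For $x,y\ge1$,
\[
\E[B;B>x]\le Cx\nu(x),\qquad \E[\min(B,x)^2]\le Cx^2\nu(x),\qquad \nu(xy)\le Cy^{-\beta}\nu(x).
\]
The sequence $a_n$ is regularly varying with index $1/\alpha$, and $n\nu(a_n)\to1$. The centered sum of $n$ independent copies of $B$, divided by $a_n$, converges in law to $\mathcal S$.
\end{theorem}

Constants $C,c>0$ may change from line to line. They depend only on the law of $B$ and on $\beta$, unless a subscript says otherwise.

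\section{Long block effect in the fluctuation}

Here is the idea. Near equal lengths, an ordinary letter of either string is worth $\gamma/2$. A block of $b$ zeros can be matched completely against about $2b$ letters of the other string. It is therefore worth $b-\gamma b$ instead of $\gamma b/2$, a loss of $(3\gamma/2-1)b$. Two things could spoil this count. At a corner of the mean curve, the $2b$ letters would have no well defined price. On a flat part, the alignment could leave the diagonal for free and match the longest blocks of $X$ with those of $Y$. We exclude both possibilities and then make the count rigorous.

\subsection{Alignments as paths}

Until the final proof, both sequences start with $0$. A \emph{double block} is a block of zeros together with the next block of ones. The double blocks $\xi_1,\xi_2,\ldots$ of $X^\infty$ and $\xi'_1,\xi'_2,\ldots$ of $Y^\infty$ are i.i.d., with mean length $\E|\xi_1|=2\mu$.

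The alignment graph has vertices $(i,j)$ with $i,j\ge0$, horizontal and vertical edges of score $0$, and an edge of score $1$ from $(i-1,j-1)$ to $(i,j)$ when $X_i=Y_j$. We rescale both axes, linearly on each double block, so that \emph{every double block has length one}. All points of $\mathbb Z_+^2$ are then vertices. By column $x$ we mean the vertical line with integer abscissa $x$. Paths move up and to the right. We write $e_1,e_2$ for the unit vectors and $|u|=|u_1|+|u_2|$.

For vertices $p\le p'$, let $G(p,p')$ be the largest score of a path from $p$ to $p'$. It is the LCS length of the two corresponding substrings. It is superadditive and grows with the rectangle $[p,p']$. The graph is planar, so two paths that meet share a vertex, where their tails can be exchanged. This gives the usual crossing inequality (compare \cite{AW}): if optimal paths from $p$ to $p'$ and from $r$ to $r'$ meet, then
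\begin{equation}\label{cross}
G(p,p')+G(r,r')-G(p,r')-G(r,p')\le0 .
\end{equation}

For $u\in\mathbb Z_+^2$ let $f(u):=\E\, G(0,u)$. This function is superadditive, symmetric, nondecreasing and $2\mu$-Lipschitz. Hence $g(u):=\lim f(\lfloor nu\rfloor)/n$ exists on $\mathbb R_+^2$, has the same properties, is concave and homogeneous, and $D:=g-f\ge0$. By the law of large numbers for the block lengths, $\gamma(s)=g(1-s,1+s)/(2\mu)$. Put
\[
\lambda:=\gamma\mu,\qquad \Lambda(u):=\lambda(u_1+u_2).
\]
Then $g\le\Lambda$, with equality on the diagonal.

\begin{lemma}\label{basic}
Assume {\rm(M)}. Then $f$ is concave in each coordinate, $\gamma<1$, and
\begin{equation}\label{lln}
\E\max_{p\le p'\le(N,N)}|G(p,p')-g(p'-p)|=o(N).
\end{equation}
Also $D(u)\le C|u|^{\theta_0}$, where $\theta_0:=(1+1/\beta)/2<1$.
\end{lemma}

\begin{proof}
A path from $(0,0)$ to $(m,k+1)$ meets every path from $(0,1)$ to $(m,k)$, so \eqref{cross} gives concavity. Theorem \ref{tools}(i) gives $\E|G(0,u)-f(u)|\le C|u|^{1/\beta}$. Now \eqref{lln} follows by squeezing each rectangle between two rectangles with corners on a grid of mesh $\lceil\eps N\rceil$.

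For the rate we use a doubling argument, as in \cite{Al,Rh}. Let $w=(m,k)$, $n=|w|$ and $h=\lceil n^{\theta_0}\rceil$. Cutting an optimal path at column $m$ gives
\[
G(0,2w)\le\max_{0\le jh\le2k}\big[G(0,(m,jh+h))+G((m,jh),2w)\big].
\]
By concavity each bracket has mean at most $2f(w)+2\mu h$. Therefore $f(2w)\le2f(w)+2\mu h+C(n/h)n^{1/\beta}\le2f(w)+Cn^{\theta_0}$. Iterating along $w,2w,4w,\ldots$ bounds $D(w)$.

Suppose $\gamma=1$ and fix a small $\eps>0$. With probability tending to one, the word $\xi_1\ldots\xi_m$ is obtained from $\xi'_1\ldots\xi'_m$, which has length at most $3\mu m$, by at most $\eps m$ insertions and deletions. Given the latter word, this leaves at most $\exp(Cm\eps\log(1/\eps))$ candidates. Each has probability at most $(\max_j\PP(B=j))^{2m}$, which is a contradiction for small $\eps$.
\end{proof}

\begin{lemma}\label{twothirds}
Under {\rm(R)}, $\gamma>2/3$.
\end{lemma}

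\begin{proof}
We align the sequences in rounds. Before round $k$, one sequence has an unused remainder of a block, of length $r_k\ge0$, and the other is about to start a block of the opposite symbol. Initially $r_1=0$. Reveal the length $B_k$ of that new block, and discard the shorter of the two pieces. The next block in the sequence from which we discarded has the same symbol as the surviving piece. Reveal its length $B'_k$ and match these two pieces as far as possible. We are back in the initial situation, with
\[
r_{k+1}=|\max(r_k,B_k)-B'_k|\le\max(r_k-1,B_k,B'_k).
\]
The revealed lengths are i.i.d., so $\PP(r_k>r)\le2\sum_{i\ge0}\nu(r+i)\le1/2$ for some fixed $r$. Given $r_k$, the expected number of matched pairs minus the expected number of discarded letters in round $k$ is
\[
\E\big[\min(\max(r_k,B_k),B'_k)-\min(r_k,B'_k)\,\big|\,r_k\big]=\E\big[(\min(B_k,B'_k)-r_k)^+\,\big|\,r_k\big].
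\]
As $B$ is unbounded, this has mean at least $c>0$.

Let $A$ and $A'$ be the numbers of matched pairs and of discarded letters after $n$ rounds. The $2n$ revealed blocks have total length $2A+A'+r_{n+1}$. Also $r_{n+1}$ is at most the longest of them, so $\E r_{n+1}=o(n)$. Thus $3\E A\ge2\mu n+cn-o(n)$. On the other hand, $A\le\max_{|u|\le n+1}G(0,u)$, so $\E A\le\gamma\mu n+o(n)$ by \eqref{lln}.
\end{proof}

\begin{lemma}\label{window}
Assume {\rm(R)}.

{\rm(i)} For $x\ge1$ we have $\PP(|G(0,u)-f(u)|>x)\le C|u|\nu(x)$. In particular, for $|u|=O(m)$, the variables $(G(0,u)-f(u))/a_m$ have tails $O(y^{-\beta})$ and are uniformly integrable.

{\rm(ii)} Fix $\eps>0$ and $K\ge1$. Let $b$ be large, $x$ a column, and $\cH$ an interval of heights of length $|\cH|\ge b$. Outside an event of probability at most $C_{\eps,K}|\cH|\nu(b)$, the following holds for all vertices $p\le p'$ with $x\le p_1\le p'_1\le x+Kb$, $p_2\in\cH$ and $p'_2-p_2\le Kb$. We have $|G(p,p')-g(p'-p)|\le\eps b$, and each symbol occurs $\mu(p'_2-p_2)\pm\eps b$ times in $Y^\infty$ between the heights $p_2$ and $p'_2$.
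\end{lemma}

\begin{proof}
(i) Erase the double blocks longer than $x$. This changes $G$ with probability at most $C|u|\nu(x)$. By Theorem \ref{tools}, it changes the mean by at most $C|u|x\nu(x)$ and leaves a variance of at most $C|u|x^2\nu(x)$. We may assume that $|u|\nu(x)$ is small, and then Chebyshev's inequality applies. The same proof works for symbol counts.

(ii) By monotonicity it suffices to consider $O(|\cH|/b)$ rectangles with corners on a grid whose mesh is a small multiple of $b$. On these, $D=o(b)$. Apply (i) to each of them.
\end{proof}

\subsection{The mean curve has no corner}

In this subsection we assume only (M) and prove Theorem \ref{curve}(i). Write the right derivative of $g(1,\cdot)$ at $1$ as $\lambda-\tau$, where $0\le\tau\le\lambda$. We suppose that $\tau>0$ and seek a contradiction. Put $\Lambda^\pm(u):=\Lambda(u)\pm\tau(u_2-u_1)$. By concavity, symmetry and homogeneity, $g\le\Lambda^\pm$, and
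\begin{equation}\label{contact}
\Lambda^\pm(v)-g(v)=o(s)\quad\text{as }s\downarrow0,\quad\text{for }v=(1,1\mp s)\text{ and }v=(1\pm s,1).
\end{equation}
We shall define a nonnegative cost of crossing $k$ columns, which is typically at most $k^\theta$ for some $\theta<1$. We then show that it becomes large, and that once it is large it grows almost linearly.

For a vertex $z$ let
\[
F^\pm(z):=\max_p\,[\Lambda^\pm(p)+G(p,z)],\qquad \Psi:=\frac{F^++F^-}{2},\qquad H:=\frac{F^+-F^-}{2},
\]
where $p\le z$ runs over the lattice points on the two axes. By \eqref{lln}, $F^\pm-\Lambda^\pm=o(N)$ uniformly on $[0,N]^2$, in $L^1$. For the lower bound, take $p$ on the diagonal line through $z$.

We have $F^\pm(z')-F^\pm(z)\ge G(z,z')$ for $z\le z'$. So $F^\pm$ are nondecreasing, and the \emph{loss} of a path $\pi$ from $z$ to $z'$ satisfies
\begin{equation}\label{loss}
\ell(\pi):=\Psi(z')-\Psi(z)-{\rm score}(\pi)\ \ge\ |H(z')-H(z)|.
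\end{equation}
The loss is additive along paths. We write $\ell(z,z')$ for the loss of an optimal path.

\emph{The function $H$ is monotone:} $H(z')\ge H(z)$ if $z'_1\le z_1$ and $z'_2\ge z_2$. Indeed, let $p$ be a maximizer for $F^+(z)$ and $p'$ one for $F^-(z')$. If $p_2-p_1\ge p'_2-p'_1$, the two optimal paths meet, and we exchange their tails. Otherwise we use $p'$ in $F^+(z')$ and $p$ in $F^-(z)$. In both cases $F^+(z')+F^-(z)\ge F^+(z)+F^-(z')$.

Let $N$ be an integer, which will be chosen large after all other parameters. For a level $h\in\mathbb R$ and an interval $I$ of columns, define the \emph{cost}
\[
\cC(h;I):=\min_\pi\big[\,|H(\text{first vertex of }\pi)-h|+\ell(\pi)\,\big],
\]
where $\pi$ runs over the paths in $[0,4N]^2$ from the first to the last column of $I$. By \eqref{loss}, $|H-h|\le\cC(h;I)$ all along a minimizing path, and
\begin{equation}\label{mono}
\cC(h;I')\le\cC(h;I)\qquad\text{for }I'\subset I.
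\end{equation}

Let $q(x,h)$ be the lowest lattice point on column $x$ at which $H\ge h$. It exists because $H(x,y)\to\infty$ as $y\to\infty$, and it is nondecreasing in $x$. The event $\{q(x,h)=z\}$ depends only on the double blocks \emph{before} $z$, that is, on the $\xi_i$ with $i\le z_1$ and the $\xi'_j$ with $j\le z_2$. Hence the two sequences read from $q(x,h)$ onwards are independent of what comes before, and have the original law.

Independently of everything else, take $x_0$ uniform on $\{N,\ldots,2N\}$ and $h_0$ uniform on $[0,\tau N/4]$. A pair $(x,h)$ is \emph{generic} if it differs from $(x_0,h_0)$ by a deterministic vector that does not depend on $N$. For such a pair, $q(x,h)\in[N/2,3N]^2$ with probability tending to one. Since $0\le F^\pm(z)-F^\pm(z-e_2)\le|\xi'_{z_2}|+2\lambda$, we have for $z_2\ge1$
\[
\PP\big(q(x,h)=z\mid X^\infty,Y^\infty\big)\le C|\xi'_{z_2}|/N^2 .
\]
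Let $Q:=\{0,\ldots,4N\}^2$. As $|\xi'_1|$ is integrable, we obtain:
\begin{itemize}
\item[(S)] For every $\eta>0$ there is $\eta'>0$ with the following property. If events $A_z$, $z\in Q$, have average probability at most $\eta'$, then for generic $(x,h)$ and large $N$, with probability at least $1-\eta$ the point $q(x,h)$ lies in $[N/2,3N]^2$ and $A_{q(x,h)}$ does not occur.
\end{itemize}
Given $\eps>0$ and $\rho\ge1$, call a lattice point $z\in[N/2,3N]^2$ \emph{regular} if, for both signs,
\begin{equation}\label{regular}
|F^\pm(z')-F^\pm(z)-\Lambda^\pm(z'-z)|\le\eps|z'-z|+\rho
\end{equation}
for all vertices $z'\in[0,4N]^2$ in the row or column of $z$. Fix $\theta\in(\theta_0,1)$.

\begin{lemma}\label{reglemma}
For all $\eps,\eta>0$ there is $\rho\ge1$ such that, for generic $(x,h)$ and large $N$, the point $q(x,h)$ is regular with probability at least $1-\eta$. Also $\PP(\cC(h;[x,x+k])>k^\theta)\le\eta$ for each large $k$, once $N$ is large.
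\end{lemma}

\begin{proof}
Let $\overline\E$ denote expectation combined with the average over $z\in Q$. For fixed $v\in\mathbb Z_+^2$, put $U_v:=F^\pm(z+v)-F^\pm(z)-\Lambda^\pm(v)$. The sum over $z$ telescopes, leaving $O(N)$ terms of mean $o(N)$. So $\overline\E\,U_v\to0$ as $N\to\infty$. Since $U_v\ge G(z,z+v)-\Lambda^\pm(v)$,
\[
\overline\E\,|U_v|\le2\,\E\big(\Lambda^\pm(v)-G(0,v)\big)^++o(1).
\]
Apply this to $v=(As,As)$, to $v\mp se_2$ and to $v\pm se_1$. Given $\eps'>0$, choose first the integer $A$ by \eqref{contact} and then the integer $s$ by \eqref{lln}. Subtracting, we get $\overline\E\,|U_{se_i}|\le\eps's$ for $i=1,2$ and large $N$.

Now use the Hardy--Littlewood maximal inequality along the progressions $z+s\mathbb Ze_i$. It shows that the left side of \eqref{regular} is at most $\eps|z'-z|$ along both progressions, except with average probability $C\eps'/\eps$. By monotonicity of $F^\pm$, we get \eqref{regular} at the intermediate vertices with $\rho=C_\eps s$. The first claim follows from (S).

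Next, $\overline\E\,\ell(z,z+(k,k))\to D(k,k)\le Ck^{\theta_0}$. At $z=q(x,h)$, the cost is at most $|\xi'_{z_2}|+2\lambda+\ell(z,z+(k,k))$. Markov's inequality and (S) give the second claim.
\end{proof}

From now on $\eps$ is smaller than a suitable constant $c$. If $q=q(x,h)$ is regular, then $0\le H(q)-h\le C\rho$, because $H(q-e_2)<h$. Hence every vertex $p$ as in \eqref{regular} satisfies
\begin{equation}\label{distance}
\tfrac12\tau|p-q|-C\rho\le|H(p)-h|\le2\tau|p-q|+C\rho .
\end{equation}
Suppose that $q'=q(x+k,h)$ is regular as well, and $k\ge C\rho$. Evaluating $H(q'_1,q_2)$ from both points gives
\begin{equation}\label{advance}
|q'_2-q_2-k|\le k/4 .
\end{equation}

Independence enters through the next lemma, in which $(x,h)$ is fixed.

\begin{lemma}\label{trials}
Let $0\le d\le k$, and let $E$ be an event determined by $\xi_1,\ldots,\xi_k$ and $\xi'_1,\ldots,\xi'_{2k}$. Put $q^j:=q(x+3jk,h)$ for $j\ge0$. Say that trial $j$ succeeds if $E$ holds for the sequences read from $q^j$ onwards. Suppose that trial $j$ is declared \emph{live} by a rule that uses only the double blocks before $q^j+(d,d)$, and that given these, a live trial succeeds with probability at least $c_0$. Suppose also that $q^j\ge q^{j-1}+(k,2k)$ whenever trial $j\ge1$ is live. Then the probability that there are at least $J$ live trials and the first $J$ of them fail is at most $(1-c_0)^J$.
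\end{lemma}

\begin{proof}
The points $q^j$ are nondecreasing. So when trial $j$ is live, the status and outcome of every earlier trial are determined by the double blocks before $q^j$. Condition successively at the live trials.
\end{proof}

\begin{lemma}\label{start}
Let $\eps,\eta,\rho$ be as in Lemma \ref{reglemma}. For each large $k$, generic $(x,h)$ and large $N$,
\[
\PP\big(\cC(h;[x,x+k])<\rho\big)\le9\eta .
\]
\end{lemma}

\begin{proof}
Let $\sigma>0$ be a small constant, $b$ a large integer and $d=\lfloor\sigma b\rfloor$. Below, $o(b)$ refers to $b\to\infty$ with $\rho$ fixed. Let $\tilde\PP$ be the law obtained by overwriting $\xi'_{i+2d}$ with $\xi_i$ for $d<i\le b-3d$. It is absolutely continuous with respect to $\PP$, since double blocks are discrete.

Consider the strip $\{0\le z_1\le b,\ |z_2-z_1|\le d+1\}$. In a square of side $d/4$ that meets the strip, the two substrings are still independent under $\tilde\PP$. Cut paths into boundedly many short pieces, and use \eqref{lln} in such squares together with the superadditivity of $g$. We find that the following event $E$ has $\tilde\PP$-probability tending to one, for a suitable deterministic error $o(b)$:
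\begin{itemize}
\item[(a)] every path inside the strip, from $p$ to $z$, has score at most $g(z-p)+o(b)$;
\item[(b)] $G(de_i,de_i+(t,t))\ge2\lambda t-o(b)$ for $i=1,2$ and all integers $t\ge0$ with $de_i+(t,t)$ in the strip;
\item[(c)] $G((d,3d),(b-3d,b-d))\ge2\mu(b-4d)-o(b)$.
\end{itemize}
Let $\mathcal G$ be generated by the first $d$ double blocks of each sequence. The two laws agree on $\mathcal G$, and $\PP(E\mid\mathcal G)=0$ implies $\tilde\PP(E\mid\mathcal G)=0$. So for large $b$ there is $c_b>0$ with $\PP(\PP(E\mid\mathcal G)<c_b)\le2\eta$.

Perform the trials of Lemma \ref{trials} with $b$ in place of $k$. Call trial $j$ live if it satisfies the separation condition of that lemma, its conditional success probability is at least $c_b$, $H(q^j)\le h+C\rho$, and \eqref{regular} holds at $z=q^j$ on the two segments from $q^j$ to $q^j+de_i$. By \eqref{advance}, each trial is live with probability at least $1-4\eta$. With probability at least $1-8\eta$, half or more of the trials inside $[x,x+k]$ are live. So for large $k$, one of them is live and succeeds with probability at least $1-9\eta$.

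Use the point $q^j$ of this trial as the origin of coordinates. Suppose that a path crossing $[x,x+k]$ has loss less than $\rho$, and $|H-h|<\rho$ along it. Since $H$ is monotone, the path passes below $de_2$ and above $de_1$. It therefore meets one of the two segments, at a vertex $p$ with $|p|\le C\rho$.

Suppose that it later reaches $|z_2-z_1|\ge d$, first at a vertex $z$ with $z_1\le b$. By (a), its score from $p$ to $z$ is at most $\Lambda(z)-\tau d+o(b)$. By (b) and \eqref{regular}, $\Psi(z)-\Psi(p)\ge\Lambda(z)-\eps d-o(b)$. So its loss is at least $(\tau-\eps)d-o(b)>\rho$.

Otherwise it stays in the strip up to a vertex $z$ on column $b$. Its score from $p$ to $z$ is then at most $2\lambda b+Cd+o(b)$, while $\Psi(z)-\Psi(p)\ge2\mu b-Cd-o(b)$ by (c). As $\lambda<\mu$, its loss again exceeds $\rho$ if $\sigma$ is small. Both cases are contradictory.
\end{proof}

We now compare the cost with a quantity that involves only new double blocks. Fix $k$ and $\delta\in(0,1)$. Given a lattice point $q$, consider the vertices $p=q+se_i$ with $i=1,2$ and $0\le s\le k/2$. Call a vertex $r$ on column $q_1+k$ \emph{admissible} for $p$ if $p_2\le r_2\le q_2+2k$. Put
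\[
M(p):=\max_{r\text{ admissible}}[G(p,r)-\Lambda(r-p)],\qquad \Theta(q):=\max_p\,\big[M(p)-M(q)-\delta|p-q|\big].
\]
Thus $\Theta(q)$ measures the advantage of starting near $q$ rather than at $q$. It depends only on the double blocks between $q$ and $q+(k,2k)$. Since $G(q,r)\ge G(p,r)$, we have $0\le\Theta(q)\le\lambda k$.

\begin{lemma}\label{local}
There is a constant $C_1$ such that the following holds when $\eps\le\delta/C_1$, $k\ge C_1\rho$, and both $q=q(x,h)$ and $q'=q(x+k,h)$ are regular. Write $I=[x,x+k]$.

{\rm(i)} $\Theta(q)\le C(\cC(h;I)+\rho)$.

{\rm(ii)} If a path $\pi$ in $[0,4N]^2$ crosses $I$, and $|H-h|\le y\le k/C_1$ along it, then
\[
\cC(h;I)\le C\big(\ell(\pi)+\delta y+\Theta(q)+\rho\big).
\]
\end{lemma}

\begin{proof}
Let $\kappa:=\Psi(q')-\Psi(q)-\Lambda(q'-q)$. Take $p=q+se_i$ and an admissible $r$. By \eqref{loss} and \eqref{distance}, $|r-q'|\le C(\ell(p,r)+s+\rho)$. So \eqref{regular}, used at $q$ and at $q'$, gives
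\[
\big|G(p,r)-\Lambda(r-p)-\kappa+\ell(p,r)\big|\le C\eps(\ell(p,r)+s)+C\rho .
\]
Let $\ell_*(p)$ be the minimum of $\ell(p,r)$ over admissible $r$. For $C_1$ large we obtain
\[
\tfrac12\ell_*(p)-\delta s-C\rho\ \le\ \kappa-M(p)\ \le\ 2\ell_*(p)+\delta s+C\rho .
\]
Applying this at $p$ and at $q$, and using $\ell_*\ge0$, we find
\begin{equation}\label{two}
\Theta(q)\le2\ell_*(q)+C\rho,\qquad \tfrac12\ell_*(q)\le2\ell_*(p)+2\delta s+\Theta(q)+C\rho .
\end{equation}

Let $\pi$ be as in (ii). By \eqref{distance} and \eqref{advance}, it ends at a height between $q_2$ and $q_2+2k$. So it has a vertex $p=q+se_i$ with $s\ge0$, and $s\le C(y+\rho)\le k/2$ by \eqref{distance}. Then $\ell_*(p)\le\ell(\pi)$. Since $\cC(h;I)\le\ell_*(q)+C\rho$, the second inequality in \eqref{two} proves (ii).

In (i) we may assume $y:=\cC(h;I)\le k/C_1$, because $\Theta(q)\le\lambda k$. Take for $\pi$ a minimizing path. Then $\ell_*(q)\le\ell_*(p)+\Psi(p)-\Psi(q)\le C(y+\rho)$, and the first inequality in \eqref{two} applies.
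\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}(i)]
Fix $c_0>0$ with $\theta+5c_0<1$. For a large integer $R$ put
\[
J:=\lceil(\log R)^2\rceil,\quad K:=3JR,\quad \delta:=1/R,\quad \eps:=\delta/C_1,\quad \eta:=K^{-4}.
\]
Take $\rho$ from Lemma \ref{reglemma}, and let $k\ge k_0$ with $k_0$ large. Choose a quantile $\vartheta\ge0$ with
\[
\PP(\Theta(0)\ge\vartheta)\ge c_0\ge\PP(\Theta(0)>\vartheta).
\]
For generic $(x,h)$, divide $I=[x,x+Kk]$ into $K$ \emph{pieces} of length $k$, and gather these into $R$ \emph{groups} of $3J$ consecutive pieces.

Fix a group $I''$ and a generic level $h'$. Apply Lemma \ref{trials} with $d=0$ and $E=\{\Theta(0)\ge\vartheta\}$, declaring live all trials that satisfy the separation condition. Together with \eqref{advance}, Lemma \ref{local}(i), Lemma \ref{start} and \eqref{mono}, it gives
\begin{equation}\label{group}
\cC(h';I'')\ge\max(\vartheta/C-\rho,\ \rho)\ge\omega:=c(\vartheta+\rho),
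\end{equation}
except with probability at most $(1-c_0)^J+CJ\eta$. For large $R$, the following therefore hold together with probability at least $1-c_0$:
\begin{itemize}
\item \eqref{group} holds for all groups and all levels $h'=h+i\omega$ with $i\in\mathbb Z$, $|i|\le R$;
\item the points $q(x+jk,h)$, $0\le j\le K$, are regular;
\item $y:=\cC(h;I)\le(Kk)^\theta\le k/C_1$.
\end{itemize}
On this event $y\ge R\omega/2$. Indeed, let $\pi$ be a minimizing path. If $y<R\omega/2$, then at the start of each group the value of $H$ on $\pi$ is within $\omega/2$ of one of the levels $h'$. By \eqref{group}, $\pi$ loses at least $\omega/2$ in each of the $R$ groups, a contradiction.

Now choose a piece $I'$ uniformly at random. With probability at least $1-c_0$, we have $\Theta(q)\le\vartheta$ at the point $q=q(\cdot,h)$ on its first column. At most $R$ of the $K$ pieces carry a loss of $\pi$ larger than $y/R$, and $R/K\le c_0$. On the event above, $\vartheta+\rho\le Cy/R$. So by Lemma \ref{local}(ii), with probability at least $1-3c_0$,
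\begin{equation}\label{growth}
1+\cC(h;I')\le C\,\cC(h;I)/R\qquad\text{and}\qquad\cC(h;I)\le k .
\end{equation}
Here $C$ does not depend on $R$.

Finally let $k_j=k_0K^j$. Start from $I_n=[x_0,x_0+k_n]$ and choose $I_{j-1}$ uniformly among the $K$ pieces of $I_j$, for $j=n,\ldots,1$. Put $V_j:=\log(1+\min(\cC(h_0;I_j),k_n))$. By \eqref{mono}, we always have $V_j\ge V_{j-1}\ge0$. By \eqref{growth}, for large $R$,
\[
\E[V_j-V_{j-1}]\ge(1-3c_0)\log(R/C)\ge(1-4c_0)\log K .
\]
On the other hand, Lemma \ref{reglemma} gives $\E V_n\le(\theta+c_0)\log k_n+1$. For each $n$ all these estimates hold once $N$ is large. Hence $(1-4c_0)\,n\log K\le(\theta+c_0)\log(k_0K^n)+1$ for every $n$, which is false. So $\tau=0$.
\end{proof}

From now on we assume (R).

\subsection{The distance between $f$ and $g$}

We need the bound $D=O(a_m)$ without any logarithmic factor. For this we cut a long optimal path with a fence of short ones. For real $m>0$, let $D^*(m):=\max\{D(u):u\in\mathbb Z_+^2\cap[0,m]^2\}$.

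\begin{proposition}\label{rate}
We have $D^*(m)\le Ca_m$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/4)$. Let $w=(m,k)$ with $m$ large and $a_m\le k\le m$, and put $A:=D^*(2m)+a_m$. Let $\sigma$ be a supergradient of $g(m,\cdot)$ at $k$. For $s\ge-k$ define
\[
\varphi(s):=g(w)+\sigma s-g(m,k+s),\qquad \psi(s):=g(w)+\sigma s-f(m,k+s),
\]
where $f$ is interpolated linearly. Both functions are convex, $\psi\ge\varphi\ge0=\varphi(0)$, and $\psi(0)=D(w)$. Let $d$ be the largest integer in $[0,k]$ with $\varphi(d)+\varphi(-d)\le A$. As $g$ is Lipschitz, $d\ge ca_m$. Put
\[
r:=\lfloor\delta m\rfloor,\quad k':=\lfloor rk/m\rfloor,\quad h:=\lfloor rd/m\rfloor,\quad u:=2w-(r,k'),\quad v_\pm:=(r,k'\pm h).
\]
Note that $\delta d/2\le h\le\delta d$. For each sign and each $p=(m-r,jh)\le u$, $j\in\mathbb Z_+$, let $p':=p+v_\pm$ and
\[
Z:=G(0,u)+G(p,p')-G(0,p')-G(p,u).
\]

At least one of these variables is nonpositive. Indeed, take an optimal path from $0$ to $u$. If it rises by at most $k'$ between columns $m-r$ and $m$, take the sign $+$ and the nearest $p$ on or below it. Otherwise take the sign $-$ and the nearest $p$ on or above it. Then $p$ and $p'$ lie on opposite sides of the path, and \eqref{cross} applies.

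Write $p'=(m,k+s)$. Then $u-p=(m,k-s\pm h)$ and $|s|\le k+h$. By homogeneity, $g(u)+g(v_\pm)\ge2g(w)\pm\sigma h-\delta A-O(1)$. Hence
\begin{equation}\label{meanZ}
\E Z\ge\psi(s)+\psi(-s\pm h)-D(u)-D^*(2\delta m)-2\delta A .
\end{equation}
Suppose $|s|\ge24d$, and put $t=|s|-h$. By convexity and the maximality of $d$, the first two terms in \eqref{meanZ} add up to at least $\varphi(t)+\varphi(-t)\ge A|s|/(4d)$. So $\E Z\ge A|s|/(8d)$, and Lemma \ref{window}(i) gives $\PP(Z\le0)\le C(d/|s|)^\beta$. For each sign the values of $s$ are $h$ apart. Since $\beta>1$, there is $K_\delta$ such that these probabilities, summed over $|s|>K_\delta d$, total at most $1/2$.

Therefore one of the boundedly many $Z$ with $|s|\le K_\delta d$ has $\PP(Z\le0)\ge1/C_\delta$. By Markov's inequality it satisfies $\E Z\le C_\delta\E|Z-\E Z|$. By convexity and $\psi(\pm d)\le2A$,
\[
\psi(s)+\psi(-s\pm h)\ge2\psi(\pm h/2)\ge2D(w)-2\delta A .
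\]
Together with \eqref{meanZ} this gives
\begin{equation}\label{fence}
2D(w)\le D(u)+D^*(2\delta m)+4\delta A+C_\delta\max_{|s|\le K_\delta d}\E|Z-\E Z| .
\end{equation}

By Lemma \ref{window}(i) the last maximum is $O(a_m)$. For $k<a_m$ we have $D(w)\le2\mu a_m$. Using symmetry, we conclude that for all $m\ge1$
\[
2D^*(m)\le(1+4\delta)D^*(2m)+D^*(2\delta m)+C_\delta a_m .
\]
Recall that $1/\alpha<\theta_0<\theta<1$. Fix $\delta$ and $\kappa<1$ with $(1+4\delta)2^\theta+(2\delta)^{1/\alpha}<2\kappa$. For $\eps>0$ let $y(m):=a_m+\eps m^\theta$. Then $(1+4\delta)y(2m)+y(2\delta m)\le2\kappa y(m)$ beyond a threshold that does not depend on $\eps$. The number $M_\eps:=\sup_{m\ge1}D^*(m)/y(m)$ is finite by Lemma \ref{basic}, and it satisfies $M_\eps\le\max(C,\kappa M_\eps+C)$. So $M_\eps\le C$, and we let $\eps\to0$.
\end{proof}

\subsection{The mean curve has no flat top}

Fix $u\in\mathbb Z_+^2$ and a column $i\le u_1$. For a word $V$, let $G^V$ be the value of $G=G(0,u)$ after $V$ has been inserted into $X^\infty$ at column $i$, all original letters being kept. Let $O_b$ be a constant word of length $b$. Let $V_t$ consist of $t$ new independent double blocks, so that $G^{V_t}$ has the law of $G(0,u+te_1)$.

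\begin{lemma}\label{compare}
Fix $\eps>0$. Let $b$ be large, let $\cH$ be an interval of length at least $b$, and let $t$ run over the multiples of $\lceil\eps b\rceil$ in $[0,b/\mu]$. Outside an event of probability at most $C_\eps|\cH|\nu(b)$, the following holds. If an optimal alignment for $G^{O_b}$ reaches the inserted word at a height in $\cH$, then
\[
G^{O_b}\le\max_t\,[G^{V_t}-\lambda t]+(1-\gamma)b+C\eps b .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{window}(ii) to the new double blocks and $Y^\infty$. Suppose the alignment matches $s\le b$ letters of $O_b$. The stretch of $Y^\infty$ that it uses for this has height at least $(s-\eps b)^+/\mu$. Let $t$ be the largest allowed value not exceeding this number. Aligning $V_t$ with that stretch gives $G^{V_t}\ge G^{O_b}-s+2\lambda t-2\eps b$. Finally, $s-\lambda t\le(1-\gamma)s+C\eps b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}(ii)]
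The set $\mathcal K:=\{g=\Lambda\}$ is a closed convex cone, symmetric about the diagonal. Suppose that it has interior points.

\emph{Step 1: $D(m,m)=o(a_m)$.} For $w$ in the interior of $\mathcal K$, let $\bar D(w):=\limsup_m D(\lfloor mw\rfloor)/a_m$. By Proposition \ref{rate}, $M:=\sup_w\bar D(w)/|w|^{1/\alpha}$ is finite. Write $w=s\zeta+t\zeta'$ with $s\ge t>0$, where $\zeta,\zeta'$ are the extreme directions of $\mathcal K$ and $|\zeta|=|\zeta'|=1$. For $0<s'<s$ and $0<t'<t$ put
\[
u:=(2s-s')\zeta+t'\zeta',\qquad v:=s'\zeta+(2t-t')\zeta'.
\]
Place the segments $mu$ and $mv$ in the quadrant with a common midpoint, round their endpoints to the lattice, and consider optimal paths between these endpoints.

By \eqref{lln}, with probability tending to one, such a path from $p$ to $p'$ stays within $o(m)$ of the parallelogram $(p+\mathcal K)\cap(p'-\mathcal K)$. The two paths then cross the centered parallelogram with sides $ms\zeta$ and $mt\zeta'$ in different directions, so they meet. Thus \eqref{cross} holds with probability tending to one. By the uniform integrability in Lemma \ref{window}(i), its left side has mean at most $o(a_m)$. Since $g$ is linear on $\mathcal K$ and $u+v=2w$, this gives $2\bar D(w)\le\bar D(u)+\bar D(v)$. Letting $s'\downarrow0$ and $t'\uparrow t$, and using $s\ge t$, we get
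\[
2\bar D(w)\le M\big[(2s+t)^{1/\alpha}+t^{1/\alpha}\big]\le M\big[(3/2)^{1/\alpha}+(1/2)^{1/\alpha}\big]\,|w|^{1/\alpha}.
\]
The last bracket is smaller than $2$. Hence $M=0$.

\emph{Step 2: two long blocks.} Now let $w=(m,m)$. By Step 1, the nonnegative variable
\[
\Delta:=G(0,2w)-G(0,w)-G(w,2w)
\]
has mean $o(a_m)$. Fix a small $\eps>0$, then a large $K$, and put $b=\lceil Ka_m\rceil$. Choose independent uniform integers $i\in[(1-\sigma)m,m]$ and $j\in(m,(1+\sigma)m]$, where $\sigma>0$ is so small that $(i-1,j-1)$ and $2w-(i,j)$ lie in $\mathcal K$. Resample $\xi_i$ and $\xi'_j$, conditioning each block of zeros to have length in $[b,(1+\eps)b]$. Call the resulting law of the sequences $\PP^*$.

Matching these two blocks with each other gives
\[
G(0,2w)\ge4\lambda m+b-O_{\PP}(a_m),
\]
by Proposition \ref{rate} and Lemma \ref{window}(i). Here and below, the bound implicit in $O_\PP$, as $m\to\infty$, does not depend on $K$. Each of the rectangles $[0,w]$ and $[w,2w]$ involves only one of the two blocks. Apply Lemma \ref{compare} with $\cH=[0,m]$, and use $f(w+te_1)\le2\lambda m+\lambda t$. Outside an event of probability $C_\eps K^{-\alpha}+o(1)$, both $G(0,w)$ and $G(w,2w)$ are at most
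\[
2\lambda m+(1-\gamma+C\eps)b+O_\PP(a_m).
\]
Then $\Delta\ge(2\gamma-1-C\eps)b-O_\PP(a_m)$. As $\gamma>1/2$, we get $\PP^*(\Delta\ge a_m)\ge1/2$ for large $m$.

The density of $\PP^*$ with respect to $\PP$ is a product of two independent factors $U/\E U$, where $U$ is binomial with mean bounded away from zero. So the density is bounded in $L^2$. By the Cauchy--Schwarz inequality, $\PP(\Delta\ge a_m)$ stays bounded away from zero. This contradicts $\E\Delta=o(a_m)$.
\end{proof}

\subsection{Random insertion of a long block}

In this subsection $u=u(m)\in\mathbb Z_+^2$ is any sequence with $u/m\to(1,1)$. By concavity, an increment of $f$ at $u$ lies between its difference quotients over the distances $\pm\eps m$. So Theorem \ref{curve}(i) gives
\begin{equation}\label{slope}
f(u+e_j)-f(u)\to\lambda,\qquad j=1,2.
\end{equation}
We can now compute the effect of the random modification.

\begin{proposition}\label{effect}
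Let $b=b(m)$ with $b/a_m$ bounded away from $0$ and $\infty$. Insert $O_b$ at an independent uniform column $i\in\{1,\ldots,u_1\}$. Then
\[
G^{O_b}-G=(1-\gamma)b+o_\PP(a_m).
\]
\end{proposition}

\begin{proof}
By \eqref{lln} and Theorem \ref{curve}(ii), there is $\delta_m\to0$, with $\delta_mm/b\to\infty$, such that with probability tending to one every path from $0$ to $u$ of score at least $G-b$ satisfies $|z_2-z_1|\le\delta_mm$ throughout. Let $\cH$ be the set of heights within $2\delta_mm$ of $i$. Then $|\cH|\nu(b)\to0$, so the exceptional events in Lemmas \ref{window}(ii) and \ref{compare} are negligible.

Fix a large integer $K$ and let $k=Kb$. We may discard the values $i>u_1-k$. Take an optimal path for $G$, chosen independently of $i$. Let $p,p'$ be its first vertices on columns $i$ and $i+k$, and let $y=p'_2-p_2$. Averaging over $i$ gives
\[
\E y\le k+o(k),\qquad \E\, G(p,p')\ge2\lambda k-o(k).
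\]
In particular $y/k$ is tight, so $G(p,p')=g(k,y)+o_\PP(k)$ by Lemma \ref{window}(ii). Also $G(p,p')/k$ is uniformly integrable, being at most $(|\xi_{i+1}|+\cdots+|\xi_{i+k}|)/k$. Therefore $\E[\Lambda(k,y)-g(k,y)]=o(k)$. Theorem \ref{curve}(ii) now gives $y=k+o_\PP(k)$.

Insert a word $V$ at column $i$, and let $t\le b/\mu$. Modify the path between $p$ and $p'$: align $V$ with the stretch of $Y^\infty$ of height $t$ above $p$, and go optimally from there to $p'$.\footnote{Heights are rounded to vertices. This changes $g$ by $O(1)$.} By Theorem \ref{curve}(i), $g(k,k)-g(k,k-t)\le\lambda t+\eps_Kb$, where $\eps_K\to0$ as $K\to\infty$. By Lemma \ref{window}(ii), the word $V_t$ scores $2\lambda t-o_\PP(b)$ on this stretch, and $O_b$ scores $b-o_\PP(b)$ when $t=\lfloor b/\mu\rfloor$. As $K$ is arbitrary,
\[
G^{V_t}-G\ge\lambda t-o_\PP(b),\qquad G^{O_b}-G\ge(1-\gamma)b-o_\PP(b).
\]
The variable $G^{V_t}-G$ is nonnegative, and by \eqref{slope} its mean is $\lambda t+o(b)$. So it equals $\lambda t+o_\PP(b)$. An optimal alignment for $G^{O_b}$ becomes a path of score at least $G-b$ when $O_b$ is removed. Hence Lemma \ref{compare} applies and gives the matching upper bound.
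\end{proof}

We subtract this effect. Put
\[
S_j:=\sum_{i\le j}(|\xi_i|-2\mu),\qquad S'_j:=\sum_{i\le j}(|\xi'_i|-2\mu),\qquad W(u):=G(0,u)-(1-\gamma)(S_{u_1}+S'_{u_2}).
\]

\begin{proposition}\label{residual}
We have $\E|W(u)-f(u)|=o(a_m)$ and $D(m,m)=o(a_m)$.
\end{proposition}

\begin{proof}
List the $|u|$ double blocks on which $W=W(u)$ depends, and let $\mathcal F_i$ be generated by the first $i$ of them. Let $\Delta_i=W-W^{(i)}$ be the change caused by resampling the $i$-th one. Then $W-f(u)=\sum_i\E[\Delta_i\mid\mathcal F_i]$, and $|\Delta_i|$ is at most twice the total length of the two copies. Let $A_i$ be the event that one of the copies is longer than $\eps a_m$.

Exchanging the copies preserves $A_i$ and changes the sign of $\Delta_i$. So the variables $\E[\Delta_i1_{A_i^c}\mid\mathcal F_i]$ are martingale differences. By Theorem \ref{tools}(ii), their sum has $L^2$ norm at most $C\eps^{1-\alpha/2}a_m$ for large $m$.

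Next, $\sum_i\PP(A_i)\le C_\eps$. Condition a double block to be longer than $\eps a_m$. Its length divided by $a_m$ is then uniformly integrable, and its shorter block has length $o_\PP(a_m)$. Substituting it for an ordinary double block thus has the same effect as inserting a constant word, up to $o_\PP(a_m)$. Proposition \ref{effect}, applied to both sequences, gives $\sum_i\E[|\Delta_i|;A_i]=o(a_m)$. Letting $\eps\to0$ proves the first claim.

For the second claim, return to \eqref{fence} with $w=(m,m)$. We now know that $A=O(a_m)$, and so $d=o(m)$ by Theorem \ref{curve}(ii). For fixed $\delta$ and $|s|\le K_\delta d$, the four rectangles in $Z$ are therefore asymptotically square. The corrections $S$ and $S'$ cancel in the alternating sum that defines $Z$. So the first claim gives $\max\E|Z-\E Z|=o(a_m)$. The finite number $M:=\limsup D(m,m)/a_m$ thus satisfies $2M\le2^{1/\alpha}M+C\delta^{1/\alpha}$ for every small $\delta$. Hence $M=0$.
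\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bounds on $\gamma$ are in Lemmas \ref{basic} and \ref{twothirds}. Removing an initial block of ones from $X^\infty$ or $Y^\infty$ changes $L_n$, $T_X$ and $T_Y$ by amounts that are bounded in $L^1$. So we may still assume that both sequences start with $0$.

Let $m=\lfloor n/(2\mu)\rfloor$. For fixed $K$, the law of large numbers gives $\max_{|j|\le Ka_n}|S_{m+j}-S_m|=o_\PP(a_n)$, and the same for $S'$. By Proposition \ref{residual} and \eqref{slope},
\begin{equation}\label{linear}
G(0,u)=\Lambda(u)+(1-\gamma)(S_m+S'_m)+o_\PP(a_n)\qquad\text{for }|u-(m,m)|\le Ka_n .
\end{equation}
This holds uniformly in $u$, by monotonicity and a grid of mesh $\lceil\eps a_n\rceil$.

Let $M$ and $M'$ be the numbers of complete double blocks in $X$ and $Y$. Then $T_X=2M+O(1)$ and $2\mu M+S_M\le n<2\mu(M+1)+S_{M+1}$. Since $S_m=O_\PP(a_n)$,
\[
\mu T_X-n=2\mu(M-m)+O(1)=-S_m+o_\PP(a_n),
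\]
and likewise for $Y$. The value $L_n$ lies between $G(0,(M,M'))$ and $G(0,(M+1,M'+1))$. So \eqref{linear} gives
\[
L_n=\gamma n-\frac\gamma2(S_m+S'_m)+(1-\gamma)(S_m+S'_m)+o_\PP(a_n).
\]
This is \eqref{affine}. As $S_m+S'_m$ is a centered sum of $4m\sim2n/\mu$ copies of $B$, Theorem \ref{tools}(ii) gives \eqref{stable}. Since $|L_n-G(0,(m,m))|\le|S_m|+|S'_m|+C$, the left side of \eqref{stable} is uniformly integrable, and $\E[L_n]=\gamma n+o(a_n)$.

It remains to treat the variance. Changing one block length by $j$ changes $L_n$ by at most $\min(j,n)$, and only the first $n$ blocks of each sequence matter. So, given the two first bits, Theorem \ref{tools} bounds the variance by $Cn^3\nu(n)$. The four conditional means differ by $O(1)$, which proves the upper bound. For the lower bound, fix a small $\eps>0$. With probability at least $c_\eps n\nu(n)$, a single block covers the last $(1-\eps)n$ letters of $X$, while each symbol occurs at most $(1/2+\eps)n$ times in $Y$. On this event $L_n\le(1/2+2\eps)n$, whereas $\E[L_n]\ge2n/3$ for large $n$. Hence $\VAR[L_n]\ge cn^3\nu(n)$.
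\end{proof}

\begin{thebibliography}{99}
\bibitem{CS} V. Chv\'atal and D. Sankoff. {\it Longest common subsequences of two random sequences}. J. Appl. Probab. 12:306--315, 1975.
\bibitem{St} J. M. Steele. {\it An Efron--Stein inequality for nonsymmetric statistics}. Ann. Statist. 14:753--758, 1986.
\bibitem{Wa} M. S. Waterman. {\it Estimating statistical significance of sequence alignments}. Phil. Trans. R. Soc. Lond. B 344:383--390, 1994.
\bibitem{LM} J. Lember and H. Matzinger. {\it Standard deviation of the longest common subsequence}. Ann. Probab. 37:1192--1235, 2009.
\bibitem{HI} C. Houdr\'e and \"U. I\c{s}lak. {\it A central limit theorem for the length of the longest common subsequences in random words}. arXiv:1408.1559.
\bibitem{MT1} H. Matzinger and F. Torres. {\it Fluctuations of the longest common subsequence for sequences of independent blocks}. arXiv:1001.1273.
\bibitem{MT2} H. Matzinger and F. Torres. {\it Random modification effect in the size of the fluctuation of the LCS of two sequences of i.i.d.\ blocks}. arXiv:1011.2679.
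\bibitem{LMT} J. Lember, H. Matzinger and F. Torres. {\it General approach to the fluctuations problem in random sequence comparison}. arXiv:1211.5072.
\bibitem{AHM} S. Amsalu, C. Houdr\'e and H. Matzinger. {\it Sparse long blocks and the micro-structure of the longest common subsequences}. arXiv:1204.1005.
\bibitem{BC} B. Bukh and C. Cox. {\it Periodic words, common subsequences and frogs}. Ann. Appl. Probab. 32:1295--1332, 2022.
\bibitem{OA} OpenAI. {\it Strict convexity and differentiability of the planar exponential first-passage limit shape}. Preprint, github.com/openai/math, 2026.
\bibitem{JRS} C. Janjigian, F. Rassoul-Agha and T. Sepp\"al\"ainen. {\it Differentiability of the shape function in the planar corner growth model}. arXiv:2611.33433.
\bibitem{FP} P. A. Ferrari and L. P. R. Pimentel. {\it Competition interfaces and second class particles}. Ann. Probab. 33:1235--1254, 2005.
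\bibitem{BE} B. von Bahr and C.-G. Esseen. {\it Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}. Ann. Math. Statist. 36:299--303, 1965.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. {\it Regular Variation}. Cambridge University Press, 1987.
\bibitem{AW} S. E. Alm and J. C. Wierman. {\it Inequalities for means of restricted first-passage times in percolation theory}. Combin. Probab. Comput. 8:307--315, 1999.
\bibitem{Al} K. S. Alexander. {\it The rate of convergence of the mean length of the longest common subsequence}. Ann. Appl. Probab. 4:1074--1082, 1994.
\bibitem{Rh} W. T. Rhee. {\it On rates of convergence for common subsequences and first passage time}. Ann. Appl. Probab. 5:44--48, 1995.
\end{thebibliography}
\end{document}
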